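\documentclass[12pt]{article}

\usepackage{amsmath,amssymb}

\def\QED{\hfill $\Box$\par\vskip 5pt}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bq}{\mathbf{q}}

\begin{document}

\begin{center}
{\Large \bf A Covering Proof of Convergence}

\vspace{5pt}

{\Large \bf for the Adaptive Partial Linearization Method}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{20pt}

\begin{abstract}
We give a short proof of Konnov's convergence theorem for the adaptive
partial linearization method on product sets. Earlier arguments show that
all sufficiently short steps pass the Armijo test, uniformly in the
iteration. It is enough to know that one of a fixed finite list of trial
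steps passes it, and this follows from the definition of the derivative by
taking a finite subcover. The proof uses neither the mean value theorem nor
uniform continuity nor subdifferential calculus. We also treat unbounded
sets and other stepsize rules, and describe an example where the covering
argument works although the uniform property is false.
\end{abstract}


\section{Introduction} \label{s1}

Many large scale models lead to a composite optimization problem
\begin{equation} \label{eq:1.1}
 \min_{\bx \in X} \to \mu(\bx)=f(\bx)+h(\bx),
\end{equation}
in which the set $X\subseteq\mathbb{R}^{N}$ is convex, the function $f$ is
smooth, and the function $h$ is convex. For $h\equiv 0$, a classical tool is
the conditional gradient method \cite{FW56,LP66}, which moves from the
current point towards a minimizer of the linearization of $f$ over $X$.
The partial linearization (PL) method \cite{MF81,BLM09} does the same for
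general $h$, keeping this term intact in the auxiliary problem.

When $X$ is a Cartesian product and $h$ is separable, the auxiliary problem
splits into blocks, and one may update a single block at a time; see e.g.
\cite{LJSP13}. Konnov \cite{Kon16}, developing the threshold control of
\cite{Kon15}, proposed to update any block whose gap reaches a current
tolerance, with an Armijo stepsize \cite{Arm66}, and to lower the tolerance
when no such block is left. His main result \cite[Theorem 1]{Kon16} says
that the limit points of the resulting sequence of stage outputs are
stationary, and optimal if $f$ is convex.

The proof in \cite{Kon16} rests on six auxiliary statements. They concern
optimality conditions, semi-continuity of a gap function, its zeros, the
directional derivative of $\mu$, finiteness of the line-search, and
finiteness of a stage. The last one is the core. There the mean value
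theorem and uniform continuity of the gradient are used to show that,
while the gap stays above a fixed level, {\em every} step below a fixed
threshold passes the Armijo test. Proofs for related methods obtain this
property in sequential form: they suppose that the steps tend to zero and
pass to the limit in the last rejected trial. This is the scheme of
\cite[Section 2.2]{Ber99}, of Konnov's later proof for $h\equiv0$
\cite[Proposition 3]{Kon18}, and of Yagishita's proof for composite
problems \cite[Theorem 3.1]{Yag25}. Malitsky and Ochs \cite{MO19} follow it
too, with a uniform bound on the model error as a hypothesis. In
\cite{Kon18,Yag25,MO19}, finiteness of the line-search is again a separate
statement.

Our goal is to prove Konnov's theorem without this property. Backtracking
stops at the {\em first} success, so it suffices that {\em some} trial
among a fixed number of initial ones is successful. For a fixed trial step,
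smallness of the linearization error of $f$ is an open condition on the
two ends of the search segment, and each segment meets it for some trial.
A finite subcover then gives finiteness of the line-search and of the
stage at once. The rest of the theorem is read off from the stopping rule.

The ingredients are old. The observation that a successful trial step
stays successful at nearby points belongs to the classical convergence
theory of Armijo type methods; see Polak \cite{Pol71}. The finite subcover
is the one from Dini's theorem and Arzel\`a's theorem on quasi-uniform
convergence; see \cite[Section IV.6]{DS58} for the latter. Our contribution
is to apply it to $f$ alone and to all pairs of feasible points. Then the
choice of the block and the possible discontinuity of $h$ and of the search
direction play no role. The proof invokes no result from the cited works.

Below, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ stand for the Euclidean
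scalar product and norm, and $\mathbb{Z}_{+}=\{0,1,\ldots\}$. Subscripts of
vectors refer to blocks and superscripts to iterations.


\section{Problem formulation and a covering property}\label{s2}

We keep the setting of \cite{Kon16}. Let $I=\{1,\ldots,n\}$,
$\bx=(\bx_{1},\ldots,\bx_{n})$, and
$$
 X=X_{1}\times\dots\times X_{n}, \qquad h(\bx)=\sum_{i\in I}h_{i}(\bx_{i}).
$$
Each set $X_{i}\subset\mathbb{R}^{N_{i}}$ is non-empty, convex and compact.
Each function $h_{i}$ is convex, lower semi-continuous, and finite on
$X_{i}$. The function $f$ is differentiable, possibly non-convex, and its
gradient $\bg=(\bg_{1},\ldots,\bg_{n})$ is continuous on $X$. (The
formulation in \cite{Kon16} asks for uniform continuity, which on a compact
set is the same assumption.) Since $\mu$ is lower semi-continuous, its
minimal value $\mu^{*}$ on $X$ is finite. We write $X^{*}$ for the solution
set of (\ref{eq:1.1}).

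For $\bx,\by\in X$ put
$$
 \sigma_{i}(\bx,\by_{i})=\langle \bg_{i}(\bx),\bx_{i}-\by_{i}\rangle
   +h_{i}(\bx_{i})-h_{i}(\by_{i}), \qquad
 \varphi_{i}(\bx)=\max_{\by_{i}\in X_{i}}\sigma_{i}(\bx,\by_{i}),
$$
the maximum being attained by upper semi-continuity, and
$$
 \sigma(\bx,\by)=\sum_{i\in I}\sigma_{i}(\bx,\by_{i})
  =\langle \bg(\bx),\bx-\by\rangle+h(\bx)-h(\by).
$$
A point $\bx\in X$ is {\em stationary} if it solves the mixed variational
inequality
\begin{equation} \label{eq:2.1}
 \langle \bg(\bx),\by-\bx\rangle+h(\by)-h(\bx)\geq 0 \quad \forall \by\in X,
\end{equation}
that is, if $\sigma(\bx,\by)\leq0$ for all $\by\in X$.

\begin{lemma} \label{lm:2.1}
Given $\theta\in(0,1)$ and $\varepsilon>0$, there is $M\in\mathbb{Z}_{+}$
such that each pair $\bx,\by\in X$ satisfies
\begin{equation} \label{eq:2.2}
 f(\bx+\theta^{m}(\by-\bx))-f(\bx)
   <\theta^{m}\left(\langle \bg(\bx),\by-\bx\rangle+\varepsilon\right)
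\end{equation}
for at least one $m\in\{0,\ldots,M\}$.
\end{lemma}
{\bf Proof.} Let $U_{m}$ be the set of pairs in $X\times X$ satisfying
(\ref{eq:2.2}). It is open in $X\times X$, since $f$ and $\bg$ are
continuous. By the definition of the derivative, each pair lies in some
$U_{m}$. Hence finitely many of these sets cover the compact set
$X\times X$. \QED


\section{The descent method and its convergence}\label{s3}

The method of \cite{Kon16} has two levels and two fixed parameters
$\beta,\theta\in(0,1)$.

\medskip
\noindent {\bf Basic cycle (PL).} The input is a point $\bx^{0}\in X$ and a
tolerance $\delta>0$. For $k=0,1,\ldots$ do the following.

{\em Step 1:} If $\varphi_{i}(\bx^{k})<\delta$ for every $i\in I$, return
$\bx^{k}$.

{\em Step 2:} Pick any $s\in I$ with $\varphi_{s}(\bx^{k})\geq\delta$. Form
$\by^{k}$ from $\bx^{k}$ by replacing its $s$-th block with any maximizer of
$\sigma_{s}(\bx^{k},\cdot)$ on $X_{s}$, and put $\bd^{k}=\by^{k}-\bx^{k}$.

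{\em Step 3:} Try $m=0,1,\ldots$ until
\begin{equation} \label{eq:3.1}
 \mu(\bx^{k}+\theta^{m}\bd^{k})-\mu(\bx^{k})
   \leq-\beta\theta^{m}\varphi_{s}(\bx^{k}),
\end{equation}
then put $\lambda_{k}=\theta^{m}$ and $\bx^{k+1}=\bx^{k}+\lambda_{k}\bd^{k}$.
\medskip

The iterates stay in $X$ by convexity. Also,
$\sigma(\bx^{k},\by^{k})=\varphi_{s}(\bx^{k})$, since the unchanged blocks
contribute zero.

\begin{proposition} \label{pro:3.1}
Each line-search in Step 3 terminates, and so does the basic cycle.
\end{proposition}
{\bf Proof.} Take $M$ from Lemma \ref{lm:2.1} with
$\varepsilon=(1-\beta)\delta$. At iteration $k$, the pair $\bx^{k},\by^{k}$
satisfies (\ref{eq:2.2}) for some $m\leq M$. Adding the convexity inequality
\begin{equation} \label{eq:3.2}
 h(\bx^{k}+\theta^{m}\bd^{k})-h(\bx^{k})
   \leq\theta^{m}\left(h(\by^{k})-h(\bx^{k})\right)
\end{equation}
and using $\delta\leq\varphi_{s}(\bx^{k})$, we get
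$$
 \mu(\bx^{k}+\theta^{m}\bd^{k})-\mu(\bx^{k})
  <\theta^{m}\left((1-\beta)\delta-\varphi_{s}(\bx^{k})\right)
  \leq-\beta\theta^{m}\varphi_{s}(\bx^{k}).
$$
So the search stops at this trial or earlier, and
$\lambda_{k}\geq\theta^{M}$. By (\ref{eq:3.1}), each step lowers $\mu$ by at
least $\beta\theta^{M}\delta$, hence there are at most
$(\mu(\bx^{0})-\mu^{*})/(\beta\theta^{M}\delta)$ steps. \QED

\medskip
\noindent {\bf Method (Upper level).} The input is a point $\bz^{0}\in X$
and positive tolerances $\delta_{l}\to0$. For $l=1,2,\ldots$, let $\bz^{l}$
be the point returned by the basic cycle started at $\bz^{l-1}$ with
tolerance $\delta_{l}$.
\medskip

We can now prove \cite[Theorem 1]{Kon16}.

\begin{theorem} \label{thm:3.1}
The sequence $\{\bz^{l}\}$ is well defined and has limit points, each of
which solves (\ref{eq:2.1}). If $f$ is convex, then also
$\mu(\bz^{l})\to\mu^{*}$ and every limit point lies in $X^{*}$.
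\end{theorem}
{\bf Proof.} The sequence exists by Proposition \ref{pro:3.1} and has limit
points because $X$ is compact. Let $\bar{\bz}$ be one of them. Summing the
inequalities of Step 1 gives
\begin{equation} \label{eq:3.3}
 \sigma(\bz^{l},\by)<n\delta_{l} \quad \forall \by\in X, \ l\geq1.
\end{equation}
For fixed $\by$, the function $\sigma(\cdot,\by)$ is $h$ plus a continuous
function, so it is lower semi-continuous. Hence
$\sigma(\bar{\bz},\by)\leq0$, which is (\ref{eq:2.1}).

If $f$ is convex, then
$f(\bz^{l})-f(\by)\leq\langle\bg(\bz^{l}),\bz^{l}-\by\rangle$, and
(\ref{eq:3.3}) with $\by\in X^{*}$ yields
\begin{equation} \label{eq:3.4}
 0\leq\mu(\bz^{l})-\mu^{*}<n\delta_{l}.
\end{equation}
Thus $\mu(\bz^{l})\to\mu^{*}$, and $\mu(\bar{\bz})\leq\mu^{*}$ by lower
semi-continuity. \QED

The limit passage with $\by$ fixed is the standard one for gap functions,
cf. \cite[Lemma 2.2]{Yag25}, and bound (\ref{eq:3.4}) appears in the
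complexity analysis of \cite[Section 5]{Kon16}.

The proof of the theorem is complete. The next remark and Section \ref{s4}
show that it also gives the variants of the theorem indicated in
\cite{Kon16}.

\begin{remark} \label{rm:3.1} \rm
As in \cite[Remark 1]{Kon16}, let the convex sets $X_{i}$ be only closed,
allow the functions $h_{i}$ to equal $+\infty$ at some of their points, and
start from $\bz^{0}\in X$ with $h(\bz^{0})<+\infty$. Assume that

{\bf (C1)} $h_{i}(\bx_{i})/\|\bx_{i}\|\to+\infty$ as $\|\bx_{i}\|\to\infty$
in $X_{i}$, for each $i\in I$;

{\bf (C2)} $\mu(\bx)\to+\infty$ as $\|\bx\|\to\infty$ in $X$.

\noindent By (C2), the set $S=\{\bx\in X \mid \mu(\bx)\leq\mu(\bz^{0})\}$ is
compact, so $\mu^{*}$ is attained and $\|\bg\|\leq C$ on $S$ for some $C$.
If $\bx\in S$, $\by_{i}\in X_{i}$ and
$\sigma_{i}(\bx,\by_{i})\geq\sigma_{i}(\bx,\bz^{0}_{i})$, then
$$
 h_{i}(\by_{i})\leq h_{i}(\bz^{0}_{i})+C\|\by_{i}-\bz^{0}_{i}\|.
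$$
By (C1), such points $\by_{i}$ lie in a bounded set independent of $\bx$.
Hence the maxima $\varphi_{i}(\bx)$ are attained for $\bx\in S$, and there
is a closed ball $B$ containing both $\bx^{k}$ and $\by^{k}$ whenever
$\bx^{k}\in S$. Use Lemma \ref{lm:2.1} with $X\cap B$ in place of $X$.
Inequality (\ref{eq:3.1}) keeps the iterates in $S$, and the proofs of
Proposition \ref{pro:3.1} and Theorem \ref{thm:3.1} apply. Points $\by$ with
$h(\by)=+\infty$ satisfy the inequality in (\ref{eq:2.1}) trivially.
\end{remark}


\section{Modifications of the stepsize rule}\label{s4}

The stepsize enters Theorem \ref{thm:3.1} only through a positive lower
bound on the decrease of $\mu$ per step within a cycle. In particular, the
theorem holds for exact minimization over the segment $[\bx^{k},\by^{k}]$,
which gains at least as much as the Armijo step. Two more rules are
proposed in \cite[Section 4]{Kon16}.

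In the {\em convex case}, test (\ref{eq:3.1}) may be exchanged for
\begin{equation} \label{eq:4.1}
 \langle \bg_{s}(\bx^{k}+\theta^{m}\bd^{k}),\bd^{k}_{s}\rangle
 +\theta^{-m}\left(h_{s}(\bx^{k}_{s}+\theta^{m}\bd^{k}_{s})
   -h_{s}(\bx^{k}_{s})\right)\leq-\beta\varphi_{s}(\bx^{k}).
\end{equation}
Here we define $U_{m}$ by the inequality
$$
 \langle \bg(\bx+\theta^{m}(\by-\bx)),\by-\bx\rangle
  <\langle \bg(\bx),\by-\bx\rangle+(1-\beta)\delta.
$$
By continuity of $\bg$, these sets again form an open cover of $X\times X$,
so $U_{0},\ldots,U_{M}$ cover it for some $M$. Adding (\ref{eq:3.2}) divided
by $\theta^{m}$ shows that (\ref{eq:4.1}) holds for some $m\leq M$. For
convex $f$, (\ref{eq:4.1}) implies (\ref{eq:3.1}) by the gradient inequality
at the trial point. So each step again gains at least
$\beta\theta^{M}\delta$.

In the {\em Lipschitz gradient case}, where each $\bg_{i}$ is Lipschitz in
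$\bx_{i}$ with constant $L_{i}>0$, there is no search and no cover is
needed. Take the explicit step of \cite{Kon16}, truncated to keep
feasibility:
$$
 \lambda_{k}=\min\left\{1,\
   2(1-\beta)\varphi_{s}(\bx^{k})/(L_{s}\|\bd^{k}\|^{2})\right\}.
$$
As in that paper, integration of $\bg$ along the segment and convexity of
$h$ give
$$
 \mu(\bx^{k+1})-\mu(\bx^{k})
  \leq-\lambda_{k}\varphi_{s}(\bx^{k})
     +0.5L_{s}\lambda_{k}^{2}\|\bd^{k}\|^{2}
  \leq-\beta\lambda_{k}\delta.
$$
The steps are bounded away from zero, since $\varphi_{s}(\bx^{k})\geq\delta$
and $\{\bd^{k}\}$ is bounded.


\section{An example of application}\label{s5}

We now show that the covering argument does not contain the uniform
property of the earlier proofs in disguise: it works for some functions
that lack this property.

Let $X$ and $h$ be as in Section \ref{s2}, and let $f$ be merely continuous
on $X$. Suppose that a set-valued mapping $G$ on $X$ has non-empty values
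and a compact graph $\Gamma$, and that
\begin{equation} \label{eq:5.1}
 \limsup_{\lambda\searrow0}\frac{f(\bx+\lambda(\by-\bx))-f(\bx)}{\lambda}
 \leq\langle\bq,\by-\bx\rangle \quad \forall(\bx,\bq)\in\Gamma, \ \by\in X.
\end{equation}
Run the method with an arbitrary selection $\bg(\bx)\in G(\bx)$. Inequality
(\ref{eq:2.2}) with $\bq$ in place of $\bg(\bx)$ defines open subsets of the
compact set $\Gamma\times X$, and they cover it by (\ref{eq:5.1}). So Lemma
\ref{lm:2.1} holds, and Proposition \ref{pro:3.1} and (\ref{eq:3.3}) follow
as before. Given a limit point $\bar{\bz}$, pass to a subsequence along
which $(\bz^{l},\bg(\bz^{l}))\to(\bar{\bz},\bar{\bq})\in\Gamma$. Then
$\bar{\bz}$ solves (\ref{eq:2.1}) with $\bar{\bq}\in G(\bar{\bz})$ in place
of the gradient.

Now take $X=[-1,1]$, $h\equiv0$, $\theta=1/2$, and
$f(x)=\int_{0}^{x}a(t)\,dt$. Here $a(t)=1$ for $t<0$, while on $(0,1]$ the
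function $a$ vanishes except for symmetric triangular peaks of height $1$
over the disjoint intervals $[2^{-j}-4^{-j},2^{-j}+4^{-j}]$, $j\geq2$. Put
$G(x)=\{a(x)\}$ for $x\neq0$ and $G(0)=[0,1]$, so that $\Gamma$ is compact.
The $j$-th peak has area $4^{-j}$, hence $0\leq f(x)=O(x^{2})$ as
$x\searrow0$. Thus $f$ has left derivative $1$ and right derivative $0$ at
the origin, and derivative $a(x)$ elsewhere. This gives (\ref{eq:5.1}), and
the covering argument applies.

However, at $x=2^{-j}$ the auxiliary problem has the solution $y=-1$ and the
gap $1+2^{-j}>1$. The step $\theta^{j+1}$ leads to a positive point, so it
lowers $f$ by at most $f(2^{-j})=O(4^{-j})$, whereas (\ref{eq:3.1}) asks for
more than $\beta2^{-j-1}$. Therefore arbitrarily short steps fail the Armijo
test at points whose gap exceeds $1$.


\section{Conclusions}

We proved the convergence theorem for the adaptive PL method, with its
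variants, from a finite cover, the convexity of $h$, and the stopping rule.
One bound on the number of trials replaces both the separate justification
of the line-search and the uniform estimate of the linearization error.
This bound is not explicit. The rate results of \cite[Section 5]{Kon16} are
separate statements under additional hypotheses, and we have not revisited
them.


\end{document}
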